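\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Debt Pooling against Worst-Case Shocks in Financial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider creditors in a financial network who try to limit their losses from worst-case shocks by reallocating the payments they are owed. With debt swaps, this task meets three known obstacles: the worst-case assets of a bank are NP-hard to compute, a swap that helps its participants can hurt other banks, and swaps get stuck in local optima. We add a fourth: beneficial swaps can cycle forever.

We then show that these obstacles can be overcome if all creditors together may share their incoming payments by any monotone rule that pays out at most what it collects. In the worst-set model, where $k$ banks lose their funds, the guarantees that such rules can give form an explicit polytope. For every network we compute, in polynomial time, a rule under which no bank has lower worst-case assets for any $k$, and on which no coalition can improve. The algorithm does not need the NP-hard values that it is guaranteed to match.

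This rule need not be a network of debt contracts. If banks count only their incoming payments and not their own funds, the same result holds for a single pool that issues debts with seniority classes. For one fixed $k$, it then holds for an ordinary network with proportional payments.
\end{abstract}

\section{Introduction}

Banks hold a large part of their assets as claims on other banks, so a loss at one institution can reach creditors that are many contracts away. The standard description of this effect is the model of Eisenberg and Noe \cite{EN}. Given the funds of the banks and the debts between them, it determines how much each bank pays and receives.

Creditors cannot change how much their debtors owe, but they can agree on who receives the payments. Papp and Wattenhofer \cite{PW} introduced the simplest such agreement, the \emph{debt swap}, in which two creditors exchange two contracts of equal weight. They proved that a swap cannot strictly help both creditors when the shock is known in advance, but that it can when banks prepare for the worst. In their \emph{worst-set model}, a bank $v$ judges a network by its \emph{shock function} $f_v(k)$: the least amount of assets it can be left with when $k$ banks lose their funds.

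They also found three obstacles in this model. Shock functions are NP-hard to compute. A swap that helps both participants can hurt a third bank. Finally, a larger operation can be beneficial when no swap is. This leaves the main question open: \emph{how much protection can creditors obtain from each other, and can they find an agreement that exhausts these gains while harming nobody?}

We first show that swaps cannot provide such an agreement in general. There are networks in which a mutually beneficial swap remains after every sequence of swaps, and it is NP-hard to tell whether this is the case. We therefore study a wider class of operations. A \emph{sharing rule} divides the payments of the debtors among the creditors in any way that is monotone and pays out at most what it collects. The funds and the total liabilities of each bank stay as they are. All swapping operations of \cite{PW} are special cases.

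For sharing rules in the worst-set model, we answer the question exactly. The shock functions that can be guaranteed form a polytope, which is described by one balance condition for each shock (Theorem \ref{th:polytope}). Our main result (Theorem \ref{th:main}) is a polynomial-time algorithm that turns any network into a sharing rule for all banks, such that
\begin{itemize}
\item no bank has a lower shock function than before, at any value of $k$, and
\item no coalition, of any size, can raise a value of a member's shock function without lowering a value of some member's shock function.
\end{itemize}
Thus the outcome is acceptable to everyone, Pareto optimal and stable. The first property compares the outcome with numbers that are NP-hard to compute. The algorithm works instead with upper bounds on these numbers, which it obtains by clearing the original network under polynomially many shocks.

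The optimal rule depends on which banks have defaulted, and it may retain part of what it collects, so it need not be a network of debts. We show that debt contracts suffice if banks measure their worst-case \emph{incoming payments}. This measure equals the shock function for a bank without funds, and differs from it by at most one step in $k$ for any bank. Under this measure, every coalition in every shock model can do no better than to put its claims into one pool with seniority classes (Theorem \ref{th:pool}). For a single shock size no seniority is needed: each member takes a fixed fraction of all claims of the coalition. Our algorithm carries over to such pools of all banks (Theorem \ref{th:debt}).

\section{Related Work}

We use the model of Eisenberg and Noe \cite{EN} with maximal clearing and without default costs \cite{RV}. The closest work is that of Papp and Wattenhofer \cite{PW}, from which we take the shock models and the notion of a beneficial operation. Worst-case shocks of bounded total size were studied earlier by Hemenway and Khanna \cite{HK}.

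Later work on trading claims has concentrated on networks without uncertainty. Froese, Hoefer and Wilhelmi \cite{FHW} extend the impossibility of positive swaps to monotone payment rules \cite{BHS} and analyze sequences of swaps. In their setting, a swap that harms neither participant harms nobody, so beneficial swaps cannot cycle. Efficient algorithms are known for several kinds of claims trades that help one distressed bank \cite{HVW, HHW, BHH}.

Another line of work redesigns the whole network to optimize a single system-wide objective. Diem, Pichler and Thurner \cite{DPT} use integer programming for this, and hardness results are given in \cite{AF, CMPS}. Calafiore \cite{Cal} uses linear programming to place capital buffers against worst-case shocks in a fixed network. In our problem no capital is added, and every bank has a veto.

Our pools resemble central counterparties. Amini, Filipovi\'c and Minca \cite{AFM} show that a central node with outside equity and a guaranty fund can improve the expected surplus of the banks. Kubitza, Pelizzon and Getmansky Sherman \cite{KPG} show that the loss sharing rules in use create both winners and losers. In a different model with dilutable debt, Donaldson, Piacentino and Yu \cite{DPY} find networks that are efficient but not pairwise stable. We are not aware of an earlier characterization of the attainable shock functions, or of an efficient way to reach their Pareto frontier without harming a bank.

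We borrow two ideas. The first is the principle from insurance theory that risks should be pooled and then shared as monotone functions of the total \cite{Borch, LM}. There the total is given, whereas here it depends on the sharing, because the recipients are also the debtors. The second is the \emph{ellipsoid against hope} method for correlated equilibria, due to Papadimitriou and Roughgarden \cite{PR} and made exact by Jiang and Leyton-Brown \cite{JL}.

\section{Model and motivation}

\subsection{Financial networks}

A \emph{financial network} has a set $B$ of $n$ banks. Bank $v$ has \emph{funds} $e_v \geq 0$, and bank $u$ owes $l_{u,v} \geq 0$ to bank $v \neq u$. All these numbers are rational and given in binary. We write $l_u=\sum_v l_{u,v}$ and $L=\sum_u l_u$, and we assume $L>0$. Inequalities, minima and maxima of vectors are taken coordinatewise.

Debtors pay their creditors proportionally. Hence if each bank $u$ pays a total of $p_u \in [0,l_u]$, then bank $v$ receives
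\begin{equation} \label{eq:network}
\Phi_v(p)=\sum_{u \,:\, l_u>0} \frac{l_{u,v}}{l_u}\, p_u .
\end{equation}
An agreement among creditors replaces this map with another one.

\begin{definition}[Sharing rule]
A \emph{sharing rule} is a nondecreasing map $\Phi$ from $\{p : 0 \leq p \leq l\}$ to $\mathbb{R}_{\geq 0}^B$ such that $\sum_v \Phi_v(p) \leq \sum_v p_v$ for all $p$. Here $l=(l_v)_{v \in B}$.
\end{definition}

We identify a financial network with its rule \eqref{eq:network}, which satisfies $\sum_v \Phi_v(p)=\sum_v p_v$.

A \emph{shock} is a vector $x$ of remaining funds, with $0 \leq x \leq e$. A bank with incoming payments $y_v$ pays $\min(l_v,x_v+y_v)$, so the incoming payments must satisfy
\[
y=\Phi(\min(l,x+y)).
\]
The right side is a monotone map of $[0,L]^B$ into itself, so it has a greatest fixed point $y(x)$ \cite{Tarski}. We call $y(x)$ the \emph{solution}, $y_v(x)$ the \emph{income} of $v$, and $a_v(x)=x_v+y_v(x)$ the \emph{assets} of $v$.

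For a financial network this is the usual maximal clearing. Its payment vector is the unique optimum of an explicit linear program \cite{EN}, so it has polynomial encoding length and can be computed in polynomial time.

\subsection{Shock models}

\begin{definition}
A \emph{shock model} is a sequence $X_0 \subseteq \dots \subseteq X_K$ of nonempty sets of shocks, called \emph{levels}. The \emph{shock function} and the \emph{income function} of a bank $v$ are
\[
f_v(k)=\inf_{x \in X_k} a_v(x) \qquad \text{and} \qquad g_v(k)=\inf_{x \in X_k} y_v(x).
\]
\end{definition}

A \emph{profile} $w$ assigns to each bank numbers $w_v(0) \geq \dots \geq w_v(K) \geq 0$, and $w(k)$ denotes the vector $(w_v(k))_v$. Both $f$ and $g$ are profiles.

For $S \subseteq B$, let $e^S$ be the shock in which the banks of $S$ are \emph{hit} and lose all their funds, while the other banks lose nothing. We abbreviate $y(e^S)$ and $a(e^S)$ to $y(S)$ and $a(S)$. The \emph{worst-set model} has $K=n$ and $X_k=\{e^S : |S| \leq k\}$. A model with a single level ($K=0$) describes banks that prepare for one shock size. Examples are all shocks that hit at most $k$ banks for a fixed $k$, or all \emph{worst-sum} shocks that remove at most $\rho$ funds in total.

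\subsection{Reorganizations and terminology}

\begin{definition}[Reorganization]
A \emph{reorganization} of a sharing rule $\Phi$ by a coalition $C \subseteq B$ is a sharing rule $\Phi'$ with $\Phi'_v=\Phi_v$ for every $v \notin C$.
\end{definition}

Primed symbols refer to $\Phi'$. A \emph{debt swap} takes two contracts $(u_1,v_1)$ and $(u_2,v_2)$ of equal weight on four distinct banks, with $l_{u_1,v_2}=l_{u_2,v_1}=0$, and exchanges their creditors. This is a reorganization by $\{v_1,v_2\}$. Portfolio swaps, multi-party swaps, and swaps of parts of contracts or of unequal weights are reorganizations as well.

Following \cite{PW}, a reorganization is \emph{semi-positive} if $f'_v(k) \geq f_v(k)$ for all $v \in C$ and all $k$, and at least one of these inequalities is strict. It is \emph{positive} if, in addition, every member has a strict inequality for some $k$.

\begin{definition}[Stability]
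A sharing rule is \emph{stable} if no coalition has a semi-positive reorganization of it. It is \emph{income-stable} if the same holds with income functions in place of shock functions.
\end{definition}

Taking $C=B$ shows that a stable rule is Pareto optimal among all sharing rules.

\subsection{Motivation for pooling}

One might hope to let banks perform positive swaps until none is left. The next theorem shows that there may be no such endpoint, even in networks whose shock functions are easy to compute.

\begin{theorem} \label{th:cycle}
In the worst-set model, there is a financial network such that every network reachable from it by debt swaps has a positive swap. It is NP-hard to decide whether debt swaps can turn a given network into one without a positive swap, even if only two banks have funds.
\end{theorem}

\begin{proof}
Let $H$ be a directed graph without loops on the vertices $1,\dots,r$. Let $\Gamma(i)$ be the set of out-neighbors of $i$, and let $d_i=|\Gamma(i)|$. A \emph{kernel} is a vertex set $Z$ such that $i \in Z$ exactly when $\Gamma(i) \cap Z=\emptyset$. A directed triangle has no kernel, and deciding whether a kernel exists is NP-complete (Chv\'atal; see \cite[GT57]{GJ}).

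Let $\eta=1/(10r^2)$. We create two sources $s^+,s^-$, a sink $t$, and banks $u_i^+,u_i^-,v_i^+,v_i^-$ for each vertex $i$. Only the sources have funds. The contracts have the following proportions.
\begin{itemize}
\item Source $s^\pm$ has funds $E=\sum_i (1+\eta d_i+\eta)$. For each $i$, it sends $1$ of these to $u_i^\pm$, $\eta d_i$ to $v_i^\pm$, and $\eta$ to $v_i^\mp$.
\item Bank $u_i^\pm$ has one contract. It leads to $v_i^\pm$ in state $\tau_i=1$, and to $v_i^\mp$ in state $\tau_i=-1$. Initially $\tau_i=1$.
\item Bank $v_j^\pm$ sends a fraction $\eta$ of its payments to $v_i^\pm$ for each $i$ with $j \in \Gamma(i)$. The rest, which is at least $9/10$, goes to $t$.
\end{itemize}
No debtor can have assets above $3E$. We give each debtor total liabilities above $3E$, so that it pays out all its assets. By scaling the debtors with different powers of a large integer, we also ensure that contracts of distinct debtors have distinct weights, except that $u_i^+$ and $u_i^-$ use the same weight. This needs polynomially many bits. The only possible swaps now flip one $\tau_i$, and every state $\tau$ is reachable.

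Assets are linear in the funds. Let $\alpha_i^\pm$ be the assets of $v_i^+$ when only $s^\pm$ keeps its funds. By symmetry, $v_i^-$ has the same two values in the opposite order. We have
\[
\alpha_i^+=\frac{1+\tau_i}{2}+\eta d_i+\eta\sum_{j \in \Gamma(i)}\alpha_j^+ ,
\qquad
\alpha_i^-=\frac{1-\tau_i}{2}+\eta+\eta\sum_{j \in \Gamma(i)}\alpha_j^- .
\]
Hence $A_i=\alpha_i^++\alpha_i^-$ does not depend on $\tau$, and $b_i=\alpha_i^+-\alpha_i^-$ satisfies
\[
b_i=\tau_i+\eta\Big(d_i-1+\sum_{j \in \Gamma(i)} b_j\Big).
\]
Both $v_i^+$ and $v_i^-$ have the shock function $(A_i,\,(A_i-|b_i|)/2,\,0,\dots,0)$. So flipping $\tau_i$ is positive exactly when it decreases $|b_i|$.

The equation for $b_i$ gives $\max_i|b_i| \leq 2$, and then $|b_i-\tau_i| \leq 3\eta r \leq 0.3$. In particular $|b_i|=\tau_i b_i$. Define
\[
h_i=d_i-1+\sum_{j \in \Gamma(i)}\tau_j=2\,\big|\{j \in \Gamma(i) : \tau_j=1\}\big|-1,
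\]
an odd integer that does not depend on $\tau_i$. In every state, $|b_i|$ differs from $1+\eta\tau_i h_i$ by at most $3\eta^2r^2=0.3\,\eta$. Flipping $\tau_i$ therefore decreases $|b_i|$ exactly when $\tau_i h_i>0$. It follows that there is no positive swap exactly when $\{i : \tau_i=1\}$ is a kernel.
\end{proof}

\section{Pooling incoming payments}

We begin with income functions, for which the optimal reorganization has a simple form in every shock model.

\subsection{Properties of sharing rules}

We say that $\Phi$ \emph{supports} a vector $z \geq 0$ at the shock $x$ if $z \leq \Phi(\min(l,x+z))$. In words, if the banks receive $z$, then they pay enough to receive at least $z$ again.

\begin{lemma}[Monotonicity] \label{lem:mono}
If $\Phi$ supports $z$ at $x$, then $z \leq y(x)$. Moreover, $y(x)$ is nondecreasing in $x$.
\end{lemma}

\begin{proof}
The greatest fixed point of a monotone map is the supremum of all points that lie below their image \cite{Tarski}. If $x \leq \hat{x}$, then $\Phi$ supports $y(x)$ at $\hat{x}$.
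\end{proof}

In the worst-set model, the lemma gives $a_v(S \cup \{v\})=y_v(S \cup \{v\}) \leq y_v(S)$. Hence
\begin{equation} \label{eq:sandwich}
g_v(k) \leq f_v(k) \leq g_v(k-1) \qquad \text{for } 1 \leq k \leq n.
\end{equation}
If $e_v=0$, then $f_v=g_v$.

Next, define the \emph{balance} of an income vector $z$ at a shock $x$ as
\[
\sigma(z,x)=\sum_{v}\min(l_v,x_v+z_v)-\sum_v z_v=\sum_v \min(l_v-z_v,\,x_v).
\]
This is what the banks pay minus what they receive. It is nonincreasing in $z$, and it does not depend on the sharing rule.

\begin{lemma}[Conservation] \label{lem:cons}
Under any sharing rule, $z \leq y(x)$ implies $\sigma(z,x) \geq 0$.
\end{lemma}

\begin{proof}
We have $\sigma(z,x) \geq \sigma(y(x),x) \geq 0$, since the rule pays out at most what it collects.
\end{proof}

The last property will protect the banks outside a coalition.

\begin{lemma}[Shielding] \label{lem:shield}
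Let $\Phi$ support $z$ at $x$, and let $\Phi'$ be a reorganization of $\Phi$ by $C$. If $y'_v(x) \geq z_v$ for all $v \in C$, then $y'(x) \geq z$.
\end{lemma}

\begin{proof}
Let $\hat{z}=\max(z,y'(x))$ and $p=\min(l,x+\hat{z})$. By monotonicity, $\Phi'(p) \geq y'(x)$. For $v \in C$ this says that $\Phi'_v(p) \geq \hat{z}_v$. For $v \notin C$ we also have $\Phi'_v(p)=\Phi_v(p) \geq z_v$. So $\Phi'$ supports $\hat{z}$ at $x$, and Lemma \ref{lem:mono} applies.
\end{proof}

\subsection{One pool is enough}

\begin{definition}[Pools]
Let $w$ be a profile on a coalition $C$, and set $w(K+1)=0$. In the \emph{debt pool} for $w$, a new bank without funds takes over all incoming contracts of the members. For each $k$, it owes $w_v(k)-w_v(k+1)$ to member $v$ in seniority class $k$. It serves the classes in the order $K,K-1,\dots,0$, and pays proportionally within each class.

If the model has a single level, the \emph{proportional pool} for $w$ instead forwards the fraction $w_v/\sum_{u \in C} w_u$ of its receipts to each member $v$. If $w=0$, the fractions are arbitrary.
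\end{definition}

The new bank only relays payments, so we regard both pools as sharing rules on $B$. They are reorganizations by $C$ with the following property:
\begin{equation} \label{eq:pool}
\text{if the pool receives at least } \sum_{v \in C} w_v(k), \text{ then each member } v \text{ receives at least } w_v(k).
\end{equation}
The proportional pool is an ordinary financial network, in which the liabilities of the new bank sum to the total weight of the contracts it has taken over. It has the same effect as fractional swaps that leave each member with a fixed share of every contract of the coalition, where a share of a bank's own debt is a payment to itself. The weights exchanged in these swaps need not be equal.

\begin{theorem} \label{th:pool}
Consider a financial network, any shock model, a coalition $C$ and a profile $w$ on $C$. If some reorganization by $C$ gives each member $v$ an income function $g'_v \geq w_v$, then so does the debt pool for $w$. If the model has a single level, then so does the proportional pool for $w$.
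\end{theorem}

\begin{proof}
Let $\Phi$ be the network and $\Phi'$ the reorganization. Fix $k$ and $x \in X_k$. Consider the box of vectors $z$ with $z_v=w_v(k)$ for $v \in C$, and $0 \leq z_v \leq y'_v(x)$ for $v \notin C$. Every such vector satisfies $z \leq y'(x)$. Hence for $v \notin C$,
\[
\Phi_v(\min(l,x+z))=\Phi'_v(\min(l,x+z)) \leq y'_v(x).
\]
Replacing the coordinates outside $C$ with these values is therefore a monotone map of the box into itself. Let $z$ be a fixed point of this map, and let $p=\min(l,x+z)$.

A financial network pays out everything it collects. So at the payments $p$, the pool receives
\[
\sum_{v \in C}\Phi_v(p)=\sum_{v \in B}p_v-\sum_{v \notin C}z_v=\sigma(z,x)+\sum_{v \in C}w_v(k).
\]
By Lemma \ref{lem:cons} we have $\sigma(z,x) \geq 0$. By \eqref{eq:pool} the pool supports $z$ at $x$, and Lemma \ref{lem:mono} gives each member an income of at least $w_v(k)$.
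\end{proof}

For two banks and one shock size, this replaces the search over all portfolio swaps with the choice of a single number, the share of the first bank. For the coalition of all banks, the topology of the original network disappears.

\begin{corollary} \label{cor:income}
In any shock model, a profile $w$ satisfies $w \leq g$ for the income functions $g$ of some sharing rule if and only if
\begin{equation} \label{eq:income}
\sigma(w(k),x) \geq 0 \qquad \text{for all } k \text{ and all } x \in X_k.
\end{equation}
In this case the debt pool of all banks for $w$ supports $w(k)$ at each $x \in X_k$. For a single level, so does the proportional pool.
\end{corollary}

\begin{proof}
Necessity is Lemma \ref{lem:cons}. Conversely, at the incomes $w(k)$ the pool receives $\sigma(w(k),x)+\sum_v w_v(k)$. Now apply \eqref{eq:pool} and Lemma \ref{lem:mono}.
\end{proof}

In the worst-set model, hitting $v$ lowers $\sigma(z,\cdot)$ by $\min(e_v,\max(l_v-z_v,0))$, regardless of which other banks are hit. Condition \eqref{eq:income} thus asks that the balance without a shock covers the $k$ largest of these amounts. It can be checked by sorting.

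The corollary also says something about operations that preserve the face value $c_v=\sum_u l_{u,v}$ of each portfolio, as swaps of equal weight do.

\begin{corollary}
The proportional pool of all banks with shares $c_v/L$ maximizes the worst recovery $\min_{v : c_v>0} y_v(x)/c_v$ among all sharing rules, for all shocks $x$ simultaneously.
\end{corollary}

\begin{proof}
If some rule achieves the value $q>0$ at $x$, apply Corollary \ref{cor:income} with $X_0=\{x\}$ and $w=qc$. The resulting shares do not depend on $q$ or $x$.
\end{proof}

\section{Attainable shock functions in the worst-set model}

\subsection{The role of a bank's own funds}

By Theorem \ref{th:pool} and \eqref{eq:sandwich}, a debt pool can guarantee against $k$ hits whatever assets any reorganization guarantees against $k+1$ hits. For an agreement that every bank accepts, we must remove this shift. A debt pool cannot always do so.

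For an example, let $u_1$ and $u_2$ have funds $2$ each, and let each of them owe $1$ to the other and $1$ to a sink $t$ without funds. If $u_1$ is hit, then the assets of $(u_1,u_2,t)$ are $(1,\frac52,\frac32)$. The shock functions are given by $f(0)=(3,3,2)$, $f(1)=(1,1,\frac32)$ and $f(2)=f(3)=0$.

Suppose that a debt pool of the three banks matches $f(1)$. By symmetry, assume that it receives at least as much when $u_2$ is hit as when $u_1$ is hit. Its payouts are nondecreasing in its receipts, so it pays at least $(1,1,\frac32)$ when $u_2$ is hit. The balance of this vector at that shock is $1+0-\frac32<0$, contradicting Lemma \ref{lem:cons}.

The reason is that a bank needs less income when it still has its funds. For a profile $w$ and a set $S$ of size $k$, we define the \emph{need} of $v$ as
\[
m^w_v(S)=
\begin{cases}
w_v(k) & \text{if } v \in S,\\
\max\big(w_v(k)-e_v,\; w_v(k+1)\big) & \text{if } v \notin S.
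\end{cases}
\]
For $k<n$, this value lies between $w_v(k+1)$ and $w_v(k)$. It follows that $m^w(S)$ is nonincreasing as $S$ grows.

\begin{lemma} \label{lem:need}
Fix a sharing rule, a profile $w$, a bank $v$ and a set $S$.
\begin{enumerate}
\item[(a)] If $a_v(R) \geq w_v(|R|)$ for both $R=S$ and $R=S \cup \{v\}$, then $y_v(S) \geq m^w_v(S)$.
\item[(b)] If $y_v(S) \geq m^w_v(S)$, then $a_v(S) \geq w_v(|S|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v \in S$ we have $a_v(S)=y_v(S)$, and both claims are immediate. For $v \notin S$ we have $a_v(S)=e_v+y_v(S)$, and also $y_v(S) \geq a_v(S \cup \{v\})$ by Lemma \ref{lem:mono}. These give both claims.
\end{proof}

\subsection{An exact characterization}

Let $\mathcal{P}$ be the set of profiles $w$ with $\sigma(m^w(S),e^S) \geq 0$ for all $S \subseteq B$. Written out for a set $S$ of size $k$, the condition is
\begin{equation} \label{eq:P}
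\sum_{v \in S}\min\big(0,\; l_v-w_v(k)\big)+\sum_{v \notin S}\min\big(e_v,\; l_v+e_v-w_v(k),\; l_v-w_v(k+1)\big) \geq 0 .
\end{equation}

\begin{theorem} \label{th:polytope}
In the worst-set model, a profile $w$ satisfies $w \leq f$ for the shock functions $f$ of some sharing rule if and only if $w \in \mathcal{P}$. The set $\mathcal{P}$ is a polytope with a polynomial-time separation oracle.
\end{theorem}

\begin{proof}
If $w \leq f$, then $m^w(S) \leq y(S)$ by Lemma \ref{lem:need}(a), and Lemma \ref{lem:cons} gives \eqref{eq:P}.

For the converse, we must meet the needs with a rule that observes only the payments and not the shock. Call $w$ \emph{normal} if $w_v(k) \geq l_v-e_v$ for all $v$ and $k$. Replacing each $w_v(k)$ with $\max(w_v(k),l_v-e_v)$ yields a normal profile and changes no term of \eqref{eq:P}. So we may assume that $w$ is normal.

Write $m=m^w$, and let $p^S=\min(l,e^S+m(S))$ be the payments that the banks make when they receive their needs. Normality gives $m_v(S) \geq l_v-e_v$, so $p^S_v=l_v$ for every $v \notin S$. Define
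\begin{equation} \label{eq:rule}
\Phi^w(p)=\max\{\, m(S) \;:\; p^S \leq p \,\},
\end{equation}
where the maximum is coordinatewise, and is $0$ if no set qualifies. This map is nondecreasing, and $\Phi^w(p^S) \geq m(S)$.

Different banks may obtain their maximum from different sets, so we have to check that $\Phi^w$ pays out at most what it collects. Fix $p$ for which some set qualifies. Let $z=\Phi^w(p)$, and let $I$ be the intersection of all qualifying sets.
\begin{itemize}
\item If $v \notin I$, then some qualifying set omits $v$, and so $p_v=l_v$.
\item If $v \in I$, then $p_v \geq p^S_v=\min(l_v,m_v(S))$ for each qualifying $S$, and so $p_v \geq \min(l_v,z_v)$.
\end{itemize}
Together these give $p \geq \min(l,e^I+z)$. Every qualifying set contains $I$, so we also have $z \leq m(I)$. Therefore
\[
\sum_v p_v-\sum_v z_v \;\geq\; \sigma(z,e^I) \;\geq\; \sigma(m(I),e^I) \;\geq\; 0 .
\]
Thus $\Phi^w$ is a sharing rule. It supports $m(S)$ at $e^S$ for every $S$, so by Lemmas \ref{lem:mono} and \ref{lem:need}(b) its shock functions are at least $w$.

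Finally, \eqref{eq:P} is equivalent to the linear inequalities obtained by choosing one argument in each minimum. Each of them has polynomial encoding length. The set $\mathcal{P}$ contains $0$, and it is bounded because $S=\emptyset$ gives $\sum_v w_v(0) \leq \sum_v (l_v+e_v)$.

To separate, first check that the given point is a profile. Then for each $k$, compute for every bank the term it contributes inside $S$ minus the term it contributes outside $S$. The $k$ banks with the smallest differences minimize the left side of \eqref{eq:P} among the sets of size $k$. If this minimum is negative, the minimizing arguments give a violated linear inequality.
\end{proof}

The rule \eqref{eq:rule} has a short description. Let $D=\{v : p_v<l_v\}$ be the set of defaulting banks. A set $S$ qualifies exactly when $D \subseteq S$ and $w_v(|S|) \leq p_v$ for all $v \in D$. Let $k$ be the least integer in $[\,|D|,n\,]$ with $w_v(k) \leq p_v$ for all $v \in D$. Then
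\[
\Phi^w(p)=
\begin{cases}
m^w(D) & \text{if } k=|D|,\\
w(k) & \text{if } k>|D|,\\
0 & \text{if there is no such } k.
\end{cases}
\]
In the second case we use that every bank belongs to a qualifying set of size $k$. The solution under any shock can be found by iterating from $p=l$. Payments only decrease, so $D$ and $k$ only grow, and the greatest fixed point is reached after $O(n)$ rounds.

In the example above, raising $f_t(1)$ from $\frac32$ to $2$ preserves \eqref{eq:P}. When $u_1$ is hit, the resulting rule pays $(1,0,2)$, and $u_2$ relies on its own funds. The sink is now fully protected against one hit, and no shock function has decreased.

\section{Finding a stable reorganization}

We can now optimize over the attainable profiles. However, the banks will only accept a point of $\mathcal{P}$ that lies above their current shock functions $f$. We cannot add the constraint $w \geq f$ to a linear program, because $f$ is NP-hard to compute \cite{PW}.

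\subsection{Dominating an unknown vector}

We use the following standard consequence of the ellipsoid method \cite[Sections 6.2--6.5]{GLS}. A \emph{separation oracle} for a system of linear inequalities takes a rational point, and either confirms that it is feasible or returns a violated inequality of the system.

\begin{fact} \label{fact:gls}
Consider a system of rational inequalities in $N$ variables, each of encoding length at most $\varphi$, given by a separation oracle.
\begin{enumerate}
\item[(a)] If the system is infeasible, then an infeasible subsystem can be found in oracle-polynomial time.
\item[(b)] If it defines a nonempty polytope, then for any rational linear objective one can find, in oracle-polynomial time, an optimal vertex and a subsystem over which the objective has the same maximum. All vertices have encoding length polynomial in $N$ and $\varphi$.
\end{enumerate}
\end{fact}

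A point of a polytope is \emph{maximal} if no other point of the polytope is at least as large in every coordinate.

\begin{lemma} \label{lem:hope}
Let $Q \subseteq \mathbb{R}^N$ be a nonempty polytope given as in Fact \ref{fact:gls}, and let $\theta \in \mathbb{R}^N$ be unknown. Suppose that a second oracle takes any list of inequalities of the system and returns a vector $b \geq \theta$, of encoding length at most $\varphi$, that satisfies them. Then a maximal point $w^*$ of $Q$ with $w^* \geq \theta$ can be found in oracle-polynomial time.
\end{lemma}

\begin{proof}
Consider an auxiliary system in variables $\pi \in \mathbb{R}^N$. It consists of $\pi \geq 0$ and the inequalities
\[
\pi \cdot (h-b) \leq -1
\]
for every vertex $h$ of $Q$ and every $b \geq \theta$ of encoding length at most $\varphi$. All these inequalities have polynomial encoding length.

Given any rational $\pi \geq 0$, we can find a violated one. Use Fact \ref{fact:gls}(b) to maximize the objective $\pi$ over $Q$, obtaining a vertex $h$ and a subsystem with the same maximum. Pass this subsystem to the second oracle. Its answer $b$ satisfies the subsystem, so $\pi \cdot b \leq \pi \cdot h$, and the inequality of the pair $(h,b)$ is violated.

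The auxiliary system is thus infeasible, and we have a separation oracle for it. Fact \ref{fact:gls}(a) yields polynomially many pairs $(h^i,b^i)$ whose inequalities have no solution $\pi \geq 0$. By Farkas' lemma, there are $\lambda_i \geq 0$ with
\[
\sum_i \lambda_i=1 \qquad \text{and} \qquad \sum_i \lambda_i(h^i-b^i) \geq 0 .
\]
We find them by solving an explicit linear program. The point $\bar{w}=\sum_i \lambda_i h^i$ lies in $Q$, and $\bar{w} \geq \sum_i \lambda_i b^i \geq \theta$.

Finally, let $w^*$ maximize the sum of the coordinates over $\{w \in Q : w \geq \bar{w}\}$. This point is maximal in $Q$.
\end{proof}

\subsection{The main result}

\begin{theorem} \label{th:main}
Given a financial network with shock functions $f$ in the worst-set model, we can compute in polynomial time a normal profile $w^* \in \mathcal{P}$ such that the sharing rule $\Phi^{w^*}$ has the following properties.
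\begin{enumerate}
\item[(i)] Its shock functions are exactly $w^*$, and $w^*_v(k) \geq f_v(k)$ for every bank $v$ and every $k$.
\item[(ii)] It is stable. In particular, it is Pareto optimal among all sharing rules.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:hope} with $Q=\mathcal{P}$ and $\theta=f$. Theorem \ref{th:polytope} provides the separation oracle.

For the second oracle, take a list of inequalities. Apart from those that define a profile, they come from \eqref{eq:P} for some sets $S_1,\dots,S_r$. Let $Y$ consist of $\emptyset$, the sets $S_i$, and all sets $S_i \cup \{v\}$. We solve the \emph{original} network under each shock $e^R$ with $R \in Y$, and return
\[
b_v(k)=\min\{\, a_v(R) \;:\; R \in Y,\ |R| \leq k \,\}.
\]
This is a profile. It satisfies $b \geq f$, because the minimum ranges over only some of the shocks. Each entry is the amount of assets of one bank under one shock, so the encoding length of $b$ has a polynomial bound that does not depend on the list.

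By construction, $a_v(R) \geq b_v(|R|)$ for all $v$ and all $R \in Y$. Lemma \ref{lem:need}(a) gives $m^b(S_i) \leq y(S_i)$, and Lemma \ref{lem:cons} shows that $b$ satisfies \eqref{eq:P} for each $S_i$. So $b$ satisfies the whole list.

We obtain a maximal point $w^* \geq f$ of $\mathcal{P}$. It is normal, since normalization stays in $\mathcal{P}$ and lowers no entry. By Theorem \ref{th:polytope} and its proof, the shock functions of $\Phi^{w^*}$ lie in $\mathcal{P}$ and are at least $w^*$. By maximality they equal $w^*$. This proves (i).

For (ii), let $\Phi'$ be a reorganization of $\Phi^{w^*}$ by a coalition $C$, with $f'_v \geq w^*_v$ for all $v \in C$. Fix a set $S$. Lemma \ref{lem:need}(a) gives $y'_v(S) \geq m^{w^*}_v(S)$ for the members. Since $\Phi^{w^*}$ supports $m^{w^*}(S)$ at $e^S$, Lemma \ref{lem:shield} extends this inequality to all banks. As $S$ was arbitrary, Lemma \ref{lem:need}(b) gives $f' \geq w^*$. But $f' \in \mathcal{P}$ and $w^*$ is maximal, so $f'=w^*$. Hence $\Phi'$ is not semi-positive.
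\end{proof}

In particular, if the coalition of all banks has any semi-positive reorganization of the original network, then the algorithm outputs one. The proof also shows that the harm to third parties found in \cite{PW} cannot occur at the new rule: a reorganization that lowers no member's shock function lowers nobody's.

\subsection{Using only debt contracts}

For income functions, the same method produces a pool.

\begin{theorem} \label{th:debt}
Consider a financial network and a shock model with polynomially many levels, all of whose shocks have polynomial encoding length. Suppose that for every $k$ and every rational $z$, a shock that minimizes $\sigma(z,\cdot)$ over $X_k$ can be found in polynomial time. Then we can compute in polynomial time a debt pool of all banks that is income-stable and satisfies $g'_v(k) \geq g_v(k)$ for all $v$ and $k$. If the model has a single level, the pool can be taken to be proportional.
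\end{theorem}

\begin{proof}
Let $Q$ be the set of profiles that satisfy \eqref{eq:income}. It contains $0$, and it is bounded since \eqref{eq:income} implies $\sum_v w_v(k) \leq L$. As before, choosing one argument in each minimum turns \eqref{eq:income} into linear inequalities, and the assumption provides a separation oracle.

We apply Lemma \ref{lem:hope} with $\theta=g$. Given a list of inequalities, let $Y$ be the set of pairs $(j,x)$ with $x \in X_j$ that they come from. Add to $Y$ one pair $(0,x)$ with $x \in X_0$. Using the original network, return
\[
b_v(k)=\min\{\, y_v(x) \;:\; (j,x) \in Y,\ j \leq k \,\}.
\]
This is a profile of polynomial encoding length with $b \geq g$. It satisfies the list by Lemma \ref{lem:cons}, since $b(j) \leq y(x)$ for all $(j,x) \in Y$.

Let $w^* \geq g$ be the resulting maximal point. By Corollary \ref{cor:income}, the pool for $w^*$ supports $w^*(k)$ at every $x \in X_k$, and by maximality its income functions equal $w^*$. If a reorganization of the pool gives its members income functions of at least $w^*$, then by Lemma \ref{lem:shield} it does so for all banks. Its income functions lie in $Q$, so they also equal $w^*$.
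\end{proof}

The worst-set model satisfies the assumption, by sorting. In terms of total assets, \eqref{eq:sandwich} shows that the resulting debt pool has $f'_v(k) \geq f_v(k+1)$ for every bank and every $k<n$. It has $f'_v \geq f_v$ for every bank that has no funds or had no incoming contracts. So if only source banks have funds, no shock function decreases. For one fixed $k$, Theorem \ref{th:debt} yields an ordinary financial network with one extra bank, in which no worst-case income decreases and which is income-stable.

Worst-sum shocks can be handled up to a small loss in the shock size.

\begin{corollary}
Given a financial network and rationals $\rho>0$ and $0<\varepsilon<1$, we can compute a proportional pool of all banks and a vector $w^*$ with the following properties, in time polynomial in the input size and $1/\varepsilon$.
\begin{enumerate}
\item[(i)] The pool gives each bank $v$ an income of at least $w^*_v$ under every shock of total size at most $(1-\varepsilon)\rho$.
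\item[(ii)] Each $w^*_v$ is at least the original worst-case income of $v$ under shocks of total size at most $\rho$.
\item[(iii)] Under shocks of total size at most $\rho$, no reorganization of the pool guarantees at least $w^*_v$ to every member $v$ and more to some member.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\delta=\varepsilon\rho/n$. Let $X_0$ consist of the shocks $x_v=\max(e_v-j_v\delta,0)$ with integers $j_v \geq 0$ and $\sum_v j_v \leq n/\varepsilon$. Each of them has total size at most $\rho$. Rounding the losses up shows that every shock of total size at most $(1-\varepsilon)\rho$ leaves each bank at least as much funds as some shock in $X_0$. The balance is a sum over the banks, so a dynamic program over the budget $\sum_v j_v$ minimizes it on $X_0$. Now apply Theorem \ref{th:debt} and Lemma \ref{lem:mono}.
\end{proof}

It matters in these algorithms that all banks take part. For two banks and a given $k$, it is NP-hard to find the shares of a proportional pool that harms neither of them, although such shares exist by Theorem \ref{th:pool}. Indeed, the reduction of \cite{PW} shows that $f_v(k)$ is NP-hard to compute for a sink $v$ without funds. Add a separate sink $v'$ that receives exactly $1$ whenever at most $k$ banks are hit, using the $1$-fix gadget of \cite{PW}. The pool of $\{v,v'\}$ receives $f_v(k)+1$ in the worst case. The only acceptable share for $v$ is therefore $f_v(k)/(f_v(k)+1)$, which reveals $f_v(k)$.

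\section{Conclusion}

We have determined which worst-set guarantees creditors can obtain by sharing their incoming payments monotonically. Debt swaps may never settle, and even two banks face an NP-hard problem when they choose the shares of a pool. All banks together, however, can find in polynomial time a sharing rule that lowers no shock function and that no coalition can improve. If the banks measure their incoming payments, one pool of debt contracts with seniority classes achieves this.

Several questions remain. For total assets, we do not know the exact optimum among networks of debts with seniority; our results locate it to within one hit. We also do not know what proportional contracts alone can achieve for all shock sizes at once. Finally, our proofs use maximal clearing and the absence of default costs. With default costs, a higher income can rescue a bank and increase the balance, so Lemma \ref{lem:cons} would need a replacement.

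\end{document}
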